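# Exactly Optimal Best-of-Both-Worlds Causal Bandits with Mediator Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal bandit with mediator feedback, an action affects the loss only through an observed mediator whose distribution is known. Causal Tsallis-INF (Drazkowski et al., 2026) combines $O(\sqrt{\min\{|\mathcal A|,|\mathcal Z|\}T})$ adversarial regret with logarithmic stochastic regret. We determine the best possible coefficient of $\log T$ in such a guarantee, for every mechanism and every mean loss vector with a unique optimal action. The coefficient, $c^\star$, is the value of a betting problem. Every anytime algorithm with sublinear regret against adaptive adversaries has regret at least $(c^\star-o(1))\log T$ on Bernoulli losses. Our algorithm, *Causal Betting*, has stochastic regret at most $(c^\star+o(1))\log T$ and retains the adversarial guarantee of any given anytime algorithm up to an additive $O(T^{1/4})$. The constant $c^\star$ can be smaller than the coefficient of Causal Tsallis-INF by a factor of order $|\mathcal Z|$. It can also exceed the Graves–Lai constant by a factor of order $\sqrt{|\mathcal Z|}$, so the classical theory of structured bandits does not give the answer.

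## 1 Introduction

Consider the causal graph $A\to Z\to\ell\leftarrow U$. A learner chooses an action $A\in\mathcal A$, sees the mediator $Z\in\mathcal Z$ that it produces, and suffers a loss determined by $Z$ and an unobserved variable $U$. For instance, a bid in an advertising auction wins a random slot, whose return depends on an audience that may change over time. The model appears in work on causal bandits (Lattimore et al., 2016; Lu et al., 2020) and on mediator feedback (Metelli et al., 2021; Eldowa et al., 2024).

A best-of-both-worlds algorithm performs well for both stochastic and adversarial $U$, without being told which case holds. Drazkowski et al. (2026) obtain the stochastic coefficient $8S$, where $S=\min\{S_{\mathcal A},S^{\rm a}_{\mathcal Z}\}$ is the smaller of an action complexity and a mediator complexity. They also obtain bounded regret when the optimal action reaches every mediator. For linear bandits, Zhao & Tan (2026), improving on Lee et al. (2021), come within a factor $O(\log|\mathcal A|)$ of the instance-dependent lower bound.

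These results leave open what a robust algorithm must pay on a given instance. The natural guess is the constant of Graves & Lai (1997), which measures the cost of ruling out each alternative instance. That guess is wrong. A robust learner must also notice promptly if the losses *change*, without knowing which competitor the change will favor. We identify the exact cost of doing so.

**Table 1: Pseudo-regret guarantees.** $\mathcal C$ is the chi-squared capacity of the mechanism and $\Delta_{\min}$ is the smallest positive gap. $c_{\rm lin}$ is the optimal stochastic constant for linear bandits in dimension $d$. $R(T)$ is the worst-case regret of an arbitrary anytime algorithm.

| Paper | Stochastic | Adversarial |
|---|---|---|
| Eldowa et al. (2024) | $O(\mathcal C\log T\log(\lvert\mathcal A\rvert T)/\Delta_{\min})$ | $\widetilde O(\sqrt{\mathcal CT})$ |
| Dann et al. (2023); Ito et al. (2024) | $O(\lvert\mathcal Z\rvert\log\lvert\mathcal A\rvert\log T/\Delta_{\min})$ | $O(\sqrt{\lvert\mathcal Z\rvert T\log\lvert\mathcal A\rvert})$ |
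| Zhao & Tan (2026), linear bandits | $O(c_{\rm lin}\log\lvert\mathcal A\rvert\log T)$ | $O(\sqrt{dT\log\lvert\mathcal A\rvert})$ |
| Drazkowski et al. (2026) | $8S\log T+O(1)$ | $O(\sqrt{\min\{\lvert\mathcal A\rvert,\lvert\mathcal Z\rvert\}T})$ |
| This paper, upper bound | $(c^\star+o(1))\log T$ | $R(T)+O(T^{1/4})$ |
| This paper, lower bound | $(c^\star-o(1))\log T$ | assumed $o(T)$ |

Our contributions are the following. Appendix A credits the earlier ideas that we use.

- **The exact constant.** We prove matching upper and lower bounds, instance by instance, for every mechanism.
- **No leading-order adversarial cost.** The algorithm can be built on any adversarial algorithm. Built on Causal Tsallis-INF, it also has a guarantee under the self-bounding constraint.
- **Separations.** We bound $c^\star$ explicitly and separate it by unbounded factors from both $S$ and the Graves–Lai constant.
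- **Bounded regret without full support.** Regret is bounded whenever the optimal action would remain strictly best if all mediators outside its support had zero loss. If it would be strictly beaten, logarithmic regret is unavoidable.

## 2 Problem setup

The sets $\mathcal A$ and $\mathcal Z$ are finite and $|\mathcal A|\ge2$. The known matrix $M$ has entries $M_{z,a}=\mathbb P(Z=z\mid\mathrm{do}(a))$, columns $M_a$, and no zero row. In round $t$ the environment selects $\ell_t\in[0,1]^{\mathcal Z}$. The learner selects $A_t$ and observes $Z_t\sim M_{A_t}$ and $\ell_t(Z_t)$. With $\bar\ell_t(a)=\langle M_a,\ell_t\rangle$, the pseudo-regret is
$$\mathrm{Reg}_T=\max_a\mathbb E\sum_{t=1}^T\big(\bar\ell_t(A_t)-\bar\ell_t(a)\big).$$

In an *adaptive* environment, $\ell_t$ may depend on the past, but is conditionally independent of $(A_t,Z_t)$ given the past. An *oblivious* environment draws the whole sequence before play. In a *stochastic* environment, the $\ell_t$ are independent with a common mean $\mu$.

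Algorithms map histories to action distributions and do not know $T$. An algorithm is *robust* if its worst-case regret over adaptive environments is $o(T)$.

**Suboptimality gaps.** In a stochastic environment we assume a unique optimal action $a^\star$. We write $\Delta_a=\langle M_a-M_{a^\star},\mu\rangle$ and $\Gamma(p)=\sum_ap_a\Delta_a$. The *hidden* mediators are $\mathcal U=\{z:M_{z,a^\star}=0\}$. The complexities of Drazkowski et al. (2026) are
$$S_{\mathcal A}=\sum_{a\ne a^\star}\frac1{\Delta_a},\qquad S^{\rm a}_{\mathcal Z}=\sup_{p:\Gamma(p)>0}\frac{\big(\sum_{z\in\mathcal U}\sqrt{(Mp)_z}\big)^2}{\Gamma(p)},$$
where $p$ ranges over action distributions. These formulas define $S(\Delta)=\min\{S_{\mathcal A},S^{\rm a}_{\mathcal Z}\}$ for any nonnegative vector $\Delta$ with a unique zero. We put $S(\Delta)=\infty$ if there are several zeros. If $\Delta'\ge\lambda\Delta$ with $\lambda>0$ and the same unique zero, then $S(\Delta')\le S(\Delta)/\lambda$.

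**Binary observations.** Every component of our algorithm replaces the observed loss by $y_t\sim\mathrm{Ber}(\ell_t(Z_t))$. Under an action distribution $w$ and a loss vector $\ell$, the *outcome* $o=(a,z,y)$ therefore has law
$$P_{w,\ell}(a,z,y)=w(a)M_{z,a}\,\ell(z)^y(1-\ell(z))^{1-y}.$$

## 3 Causal Betting

While the learner plays a good action $b$, it builds an advantage over each competitor. This advantage pays for the delay in noticing a change in the hidden losses. We keep a conservative estimate of it, called *credit*. One exploration schedule must serve all competitors, so we seek the cheapest way to grow the smallest credit.

**Definition 3.1 (Plan).** Let $b$ be optimal for $\mu$, let $\mathcal U=\{z:M_{z,b}=0\}$, and let
$$\mathcal L=\{\ell\in[0,1]^{\mathcal Z}:\ell(z)=\mu(z)\text{ for all }z\notin\mathcal U\}.$$
A *plan at* $(\mu,b)$ is a finite rooted tree. Each internal node $u$ has an action distribution $w_u$, a *duration* $\sigma_u>0$, and a child $uo$ for every outcome $o$. Every node has credits $D_u(a)\ge0$ for $a\ne b$, equal to $1$ at the root. At each internal node we require
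$$\sum_oP_{w_u,\ell}(o)D_{uo}(a)\le D_u(a)+\sigma_u\langle M_a-M_b,\ell\rangle\qquad\text{for all }a\ne b,\ \ell\in\mathcal L.\tag{1}$$
Walk from the root to a leaf, drawing outcomes from $P_{w_u,\mu}$. With the sum taken over the internal nodes visited, define
$$\mathrm{cost}=\mathbb E\sum_u\langle Mw_u-M_b,\mu\rangle,\qquad\mathrm{growth}=\mathbb E\log\min_{a\ne b}D_{\rm leaf}(a).$$
The plan has *size at most* $s$ if its depth is at most $s$, its durations lie in $[1/s,s]$, and its credits lie in $[1/2,s]$.

**The bettor.** The main component of the algorithm runs plans at increasing time scales. It maintains a leader $b$, a scalar credit $x$, and a *ledger* $\Lambda$ whose expectation bounds its regret. Initially $x=\Lambda=0$ and $b$ is arbitrary. Let $H=2/\min\{M_{z,a}:M_{z,a}>0\}$ and $s_j=1+\log j$. Block $j=1,2,\dots$ has three steps.

1. Play every action once, adding $1$ to $\Lambda$ each time. Let $\hat\mu_j(z)$ be the average of $y$ over all Step 1 rounds so far with mediator $z$, or $0$ if there are none. Let $b$ be optimal for $\hat\mu_j$. If the leader has changed, set $x=0$.
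2. While $x<8Hj$, play $b$, add $1$ to $x$, and add $2$ to $\Lambda$.
3. Among plans at $(\hat\mu_j,b)$ with size at most $s_j$ and growth at least $2$, run one that minimizes
$$\mathrm{price}=\frac{\mathrm{cost}+|\mathcal A|+1}{\mathrm{growth}-1}.$$
Skip this step if there is no such plan. Otherwise a minimizer exists by compactness.

A *run* starts at the root, with corrections $Y(a)=0$ for $a\ne b$, and keeps $x$ fixed. In a round at node $u$, the bettor *moves* with probability $1/(\sigma_ux)\le1/2$. Otherwise it plays $b$ and stays at $u$.

To move, it plays $A\sim w_u$ and goes to the child indexed by $(A,Z,y')$. Here $y'=y$ if $Z\in\mathcal U$, and $y'$ is a fresh $\mathrm{Ber}(\hat\mu_j(Z))$ variable otherwise.

Let $p$ be the overall action distribution of the round, so that $p(b)\ge1/2$. Every round of the run updates
$$Y(a)\leftarrow Y(a)+\mathbb 1\{Z\notin\mathcal U\}\frac{(M_{Z,a}-M_{Z,b})(y-\hat\mu_j(Z))}{(Mp)_Z},\qquad\Lambda\leftarrow\Lambda+y\Big(1-\frac{\mathbb 1\{A=b\}}{p(b)}\Big).$$
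The run ends at a leaf, or is *aborted* as soon as $\min_aY(a)<-x/8$. At the final node $u$, set $x\leftarrow\frac x2\min_aD_u(a)$.

**The core.** The core shares rounds between the bettor and an arbitrary *base algorithm*. Each is paused when it is not playing. The core takes as input a nondecreasing unbounded function $g\ge0$.

Let $m_i=\frac12\sqrt{\log(i+1)}$ and $\gamma_i=m_i-m_{i-1}$. The sequence $\gamma_i$ is decreasing and at most $1/2$. In its $i$th round, the core *probes* with probability $\gamma_i$, meaning that it plays a uniformly random action. Define
$$\tilde\ell_i(a)=\frac{|\mathcal A|}{m_i}\sum_{\text{probes of }a\text{ so far}}y,\qquad\tilde\Delta_i=\tilde\ell_i-\min_a\tilde\ell_i(a),\qquad\alpha_i=\min\{5S(\tilde\Delta_i),\log i\}\log i.$$
A round that is not a probe goes to the bettor if $\Lambda\le\alpha_i+g(n)$, where $n$ counts the earlier base rounds. Otherwise it goes to the base algorithm.

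**Causal Betting.** The full algorithm runs the core and interrupts it for occasional *trials*, which test whether exploration can stop altogether. Trial $k$ begins when the core has completed $\lceil e^{k^3}\rceil$ rounds. It takes the next action $b$ in a fixed cyclic order and plays it until, for some $a$,
$$\sum_{t\text{ in this trial}}\Big(\frac{M_{Z_t,a}}{M_{Z_t,b}}-1\Big)y_t<-k.\tag{2}$$

## 4 Main results

**Self-bounding.** Following Zimmert & Seldin (2021), an environment satisfies the $(\Delta,C,T)$ *self-bounding constraint*, for $\Delta\in[0,1]^{\mathcal A}$ and $C\ge0$, if every algorithm has
$$\mathrm{Reg}_T\ge\mathbb E\sum_{t\le T}\Delta_{A_t}-C.$$

**Complexity measures.** Our constant is the least cost per unit of growth:
$$c^\star(\mu)=\inf\Big\{\frac{\mathrm{cost}}{\mathrm{growth}}:\text{plans at }(\mu,a^\star)\text{ with positive growth}\Big\}.$$
For $a\ne a^\star$, put $h_a=\sum_{z\in\mathcal U}M_{z,a}\mu(z)$ and $v_a=h_a-\Delta_a$. Then
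$$\langle M_a-M_{a^\star},\ell\rangle=\sum_{z\in\mathcal U}M_{z,a}\ell(z)-v_a\qquad(\ell\in\mathcal L).\tag{3}$$
Thus $v_a$ is the margin by which $a$ would beat $a^\star$ if the hidden losses were zero.

Call $g$ *compatible* with the base algorithm if, in every stochastic environment with a unique optimal action, the regret of the base algorithm after $n$ rounds is $O((1+g(n))^4)$. The choice $g(n)=n^{1/4}$ is always compatible. The choice $g(n)=\sqrt{\log(1+n)}$ is compatible with Causal Tsallis-INF.

**Theorem 4.1 (Main result).** *Causal Betting with a compatible $g$ has the following guarantees.*

*(a) Suppose the base algorithm has regret at most $R(T)$ in all adaptive environments, or in all oblivious ones. Then, over the same class,*
$$\mathrm{Reg}_T\le R(T)+g(T)+4\log^2T+5.$$

*(b) In every stochastic environment with a unique optimal action,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\le c^\star(\mu).$$
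*If $v_a<0$ for all $a\ne a^\star$, then $\sup_T\mathrm{Reg}_T<\infty$.*

*(c) Take Causal Tsallis-INF as the base and $g(n)=\sqrt{\log(1+n)}$. If an oblivious environment satisfies the $(\Delta,C,T)$ self-bounding constraint and $\Delta$ has a unique zero, then*
$$\mathrm{Reg}_T=O\big(B_T+\sqrt{CB_T}+\log^{2/3}T\big),\qquad B_T=K+S(\Delta)\log T.$$
*Here $K$ depends only on $M$ and $\Delta$, and the implied constant is universal.*

**Theorem 4.2 (Matching lower bound).** *For every mechanism, every $\mu$ with a unique optimal action, and every robust algorithm, Bernoulli losses with mean $\mu$ give*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ge c^\star(\mu).$$

No consistency assumption is made, so Theorem 4.2 applies even to an algorithm designed for the particular $\mu$.

With the choices in part (c), one algorithm has adversarial regret $O(\sqrt{\min\{|\mathcal A|,|\mathcal Z|\}T})$, the self-bounding guarantee, and the optimal stochastic coefficient. Another possible base is EXP4, whose regret in oblivious environments is at most $2\max\{\sqrt{e\mathcal CT\log|\mathcal A|},\log|\mathcal A|\}$ (Eldowa et al., 2024, Theorem 1). This capacity bound is then retained up to $O(T^{1/4})$, together with part (b).

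To compare $c^\star$ with explicit quantities, let $\mathrm{kl}$ be the Bernoulli relative entropy. For allocations $N\in[0,\infty)^{\mathcal A}$, with $0\cdot\infty=0$, define the Graves–Lai constant and a variance-based analogue:
$$c_{\rm GL}=\inf\Big\{\Gamma(N):\sum_{z\in\mathcal U}(MN)_z\,\mathrm{kl}(\mu(z),\ell(z))\ge1\text{ for all }\ell\in\mathcal L\text{ under which }a^\star\text{ is not optimal}\Big\},$$
$$c_{\rm var}=\inf\Big\{\Gamma(N):\sum_{z\in\mathcal U}\frac{M_{z,a}^2}{(MN)_z}\le\Delta_a^2\text{ for all }a\ne a^\star\Big\}.$$

**Proposition 4.3 (Explicit bounds).**
$$c_{\rm GL}\le c^\star\le\min\Big\{\sum_{a:v_a>0}\frac{\Delta_a}{\mathrm{kl}(h_a,v_a)},\quad55\lceil\log(8|\mathcal A|)\rceil c_{\rm var},\quad4S\Big\}.$$
*Moreover, $c^\star>0$ if and only if some $v_a$ is positive.*

By Pinsker's inequality, the first upper bound is at most $S_{\mathcal A}/2$. When $M$ is the identity, it equals $c_{\rm GL}$. All three statements are proved in Appendix B.

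**Limitations.** Part (b) is asymptotic, and we do not claim that the search over plans is efficient. Compared with the self-bounding guarantee of Drazkowski et al. (2026), part (c) loses a constant factor and covers only oblivious environments. Its term $\log^{2/3}T$ can be absorbed into $B_T$ unless $S(\Delta)=0$.

## 5 Examples

**A factor $|\mathcal Z|$ below the previous coefficient.** Take two actions and mediators $0,\dots,d$. Action 1 always produces mediator $0$. Action 2 produces $0$ with probability $1-1/d$ and each other mediator with probability $1/d^2$. Let $\mu(0)=1/4$ and let all other means be $1/2$.

Then $\Delta_2=v_2=1/(4d)$, $h_2=1/(2d)$, and $S_{\mathcal A}=S^{\rm a}_{\mathcal Z}=4d$. Since $\mathrm{kl}(h,v)\ge(h-v)^2/(2h)$ for $h>v$, Proposition 4.3 gives $c^\star\le4$. The previous coefficient is $8S=32d$.

**Bounded regret with a hidden mediator.** Let $M_1=(\frac34,\frac14,0)$, $M_2=(0,\frac34,\frac14)$, and $\mu=(\frac14,\frac34,\frac12)$. Here $S>0$ but $v_2=-3/16$, so the regret of Causal Betting is bounded.

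**A factor $\sqrt{|\mathcal Z|}$ above Graves–Lai.** Take mediators $0$ and $(i,s)$ for $i\in\{1,\dots,d\}$ and $s\in\{0,1\}$. Action $a^\star$ always produces $0$. The other actions are the vectors $a\in\{0,1\}^d$, and action $a$ produces $(i,a_i)$ with $i$ uniform. Again let $\mu(0)=1/4$ and let all other means be $1/2$.

**Proposition 5.1.** *In this instance $c_{\rm GL}\le4$ and $c^\star\ge\sqrt d/36$.*

*Proof.* Spread mass $16$ uniformly over the suboptimal actions. Then $\Gamma(N)=4$ and $(MN)_z=8/d$ on $\mathcal U$. If $a$ beats $a^\star$ under $\ell\in\mathcal L$, then $\ell$ averages less than $1/4$ over the $d$ mediators of $a$. By Pinsker's and Jensen's inequalities, the Graves–Lai sum is at least $8\cdot2\cdot(1/4)^2=1$.

For the second claim, take a robust version of Causal Betting. Use Bernoulli losses with mean $\mu$ for $t$ rounds. Then set the loss of $(i,s)$ to $\mathbb 1\{s\ne a_i\}$ for a fixed $a$, leaving mediator $0$ unchanged. Let $F$ count the plays of actions other than $a^\star$ in $(t,9t]$, and put $k=\lfloor\sqrt d\rfloor$. The regret against $a$ at time $9t$ is at least
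$$-t/4+(8t-k)\,\mathbb P_a(F\le k)/4.$$
Robustness therefore gives $\mathbb P_a(F\le k)\le1/4$ for all $a$ and all large $t$.

If $a$ is uniformly random, the hidden losses observed after round $t$ are independent fair bits until an index $i$ repeats. Among the first $k$ such observations, a repeat has probability at most $\binom k2/d\le1/2$. Coupling with the unchanged environment gives $\mathbb P_\mu(F>k)\ge1/4$.

Each late window $(t,9t]$ thus contributes at least $\sqrt d/16$ to the stochastic regret. Theorem 4.1(b) yields $c^\star\ge\sqrt d/(16\log9)\ge\sqrt d/36$. ∎

## 6 Conclusions

For every mechanism, the best logarithmic coefficient available to a robust learner is the least exploration cost per unit of growth of its smallest credit. One algorithm attains this coefficient on all instances with a unique optimal action, while retaining any prescribed adversarial guarantee up to $O(T^{1/4})$.

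**Future work.** It remains open to compute good plans efficiently and to handle ties. We also do not know whether requiring sublinear regret only against oblivious adversaries can lower the constant.

## A Additional related literature

Using accumulated negative regret to pay for infrequent checks goes back to Bubeck & Slivkins (2012) and Auer & Chiang (2016). The latter also use change points for lower bounds. Dann et al. (2023) combine a candidate action with a black-box adversarial algorithm.

Forced exploration followed by plug-in optimization is standard in structured bandits (Graves & Lai, 1997; Combes et al., 2017). Lattimore & Munos (2014) study bounded regret in that setting. The reduction to binary observations is from Agrawal & Goyal (2012).

Expected logarithmic growth is the criterion of Kelly (1956). The multiplicative bets in Appendix B.5 appear in Honda & Takemura (2010) and Waudby-Smith & Ramdas (2024). For unstructured bandits, recent preprints study exact asymptotic optimality through e-values (arXiv:2612.15875) and under corruption (arXiv:2612.50118).

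## B Proofs

We first show that the ledger bounds the bettor's regret, which gives the adversarial guarantee. We then convert an arbitrary robust algorithm into a plan, which gives the lower bound. Finally, we show that the ledger grows at rate at most $c^\star\log T$ under stochastic losses.

### B.1 Preliminaries

The letter $K$ denotes constants that depend only on $M$ and $\Delta$ and may change between lines. Apart from standard probabilistic inequalities, we use one external result.

**Fact B.1** (Drazkowski et al., 2026, Theorem C.14, Proposition C.18, and the first inequality of (61)). *Run Causal Tsallis-INF with $c=2$, their calibration (45), and its other parameters fixed. In every adaptive environment its regret is $O(\sqrt{\min\{|\mathcal A|,|\mathcal Z|\}T})$. In every such environment, and for every $\Delta\in[0,1]^{\mathcal A}$ with a unique zero,*
$$\mathrm{Reg}_T\le K+\beta_T\Big(\mathbb E\sum_{t\le T}\Delta_{A_t}\Big)^{1/2},\qquad\beta_T=K+2\sqrt{S(\Delta)\log T}.\tag{4}$$

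### B.2 The ledger and the adversarial rate

**Lemma B.2 (Ledger).** *In every adaptive environment, the expected regret against any fixed action over the bettor's rounds up to time $T$ is at most the expected value of $\Lambda$ at time $T$.*

*Proof.* Fix $a$. Let $\Psi=0$ when $a$ is the leader. Otherwise let $\Psi=xD_u(a)+Y(a)$ during a run, and $\Psi=x$ outside runs.

The increments of $Y(a)$ have magnitude at most $H\le x/8$, so $Y(a)\ge-x/4$ throughout a run. Since $D_u(a)\ge1/2$, we get $xD_u(a)+Y(a)\ge xD_u(a)/2$. Hence $\Psi\ge0$ always, and ending a run cannot increase it. Neither can starting a run or changing the leader.

Let $\delta$ denote the change during a round. We claim that, given the past and $\ell_t$, each round of the bettor satisfies
$$\mathbb E\big[\bar\ell_t(A_t)-\bar\ell_t(a)+\delta\Psi\big]\le\mathbb E[\delta\Lambda].$$
This is immediate in Steps 1 and 2. In a run, $\mathbb E[\delta\Lambda]=\langle Mp-M_b,\ell_t\rangle$, which settles the case $a=b$.

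For $a\ne b$, let $\ell'$ equal $\ell_t$ on $\mathcal U$ and $\hat\mu_j$ elsewhere. A move has probability $1/(\sigma_ux)$ and draws its child from $P_{w_u,\ell'}$. By (1) and the update of $Y$,
$$\mathbb E[x\,\delta D(a)]\le\langle M_a-M_b,\ell'\rangle,\qquad\mathbb E[\delta Y(a)]=\langle M_a-M_b,\ell_t-\ell'\rangle.$$
Thus $\mathbb E[\delta\Psi]\le\langle M_a-M_b,\ell_t\rangle$, which proves the claim. Sum over rounds, using that $\Psi$ starts at zero and stays nonnegative. ∎

**Proof of Theorem 4.1(a).** Fix a comparator $a$. We bound the four kinds of rounds separately.

*Trials.* Each summand in (2) is at least $-1$ and has conditional mean at most $\bar\ell_t(a)-\bar\ell_t(b)$. The sum never falls below $-k-1$, so trial $k$ contributes at most $k+1$ times the probability that it starts. Only trials with $k^3\le\log T$ can start. Their total is at most $2\log^{2/3}T\le2+2\log^2T$.

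*Probes.* These contribute at most $m_T\le1+\log^2T$.

*Bettor.* The ledger increases by at most $2$ per round. The scheduling rule therefore gives
$$\Lambda\le\max_i\alpha_i+g(T)+2\le\log^2T+g(T)+2,\tag{5}$$
where $i$ ranges over the core rounds up to time $T$. Apply Lemma B.2.

*Base.* Extend the losses of the base rounds by zeros to length $T$. After binarization, they form an adaptive environment for the base algorithm. If the original environment is oblivious, so is this one, because the schedule never uses the base algorithm's actions or observations. These rounds contribute at most $R(T)$. ∎

### B.3 Structure of plans

Here all plans are at $(\mu,a^\star)$. *Averaging* a plan means replacing $(D,\sigma)$ by $((D+1)/2,\sigma/2)$. This preserves (1) and the cost, makes all credits at least $1/2$, and lowers the growth by at most $\log2$.

**Lemma B.3 (Concatenation).** *Suppose a tree satisfies Definition 3.1, except that its root credits are $\omega_a\in(0,1]$. Let $X=\min_aD_{\rm leaf}(a)/\omega_a$ and assume $\phi=\mathbb E\log X>0$. For every $k\ge1$ there is a plan with $k$ times its cost and growth at least $k\phi+\log\min_a\omega_a$. In particular, $c^\star\le\mathrm{cost}/\phi$.*

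*Proof.* Leaves with $X=0$ have probability zero. At every other leaf, attach a copy of the tree with credits and durations multiplied by $X$. Keep the old leaf's credits, which are at least $X\omega_a$. Condition (1) is preserved because it is homogeneous and its right side increases with $D_u$.

Repeat until there are $k$ layers, and raise the root credits to $1$. Both the costs and the values of $\log X$ add across layers. ∎

The next lemma shows that a plan which merely lasts a long time can be turned into one with large growth.

**Lemma B.4 (Long plans).** *Suppose that, along a sequence $L\to\infty$, there are plans of cost at most $(\rho+o(1))\log L$ whose durations along the walk sum to at least $L$ with probability $1-o(1)$. Then $c^\star\le\rho$.*

*Proof.* Call a step *exploratory* if its action is not $a^\star$. The *stretch* from a node $u$ consists of the steps from $u$ up to and including the first exploratory step, or up to the leaf if there is none. Let $\theta(u)$ be its expected total duration.

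Let $\ell^0\in\mathcal L$ vanish on $\mathcal U$. Action $a^\star$ produces no hidden mediator, so the duration of a stretch has the same law under $\ell^0$ and $\mu$. Sum (1) over the stretch with $\ell=\ell^0$. By (3) and nonnegativity of credits,
$$D_u(a)\ge v_a\theta(u).\tag{6}$$

Put $k=\lceil\log^2L\rceil$ and $L'=L/k^3$. The expected number of exploratory steps is at most $\mathrm{cost}/\Delta_{\min}=O(\log L)$. Hence, with probability $1-o(1)$, the walk consists of at most $k$ stretches, and one of them has duration at least $L/k$.

By Markov's inequality, a stretch starting at a node with $\theta(u)<L'$ reaches duration $L/k$ with probability at most $k^{-2}$. A union bound over the first $k$ stretches shows that the walk visits a node with $\theta(u)\ge L'$ with probability $1-o(1)$.

Cut the tree at the first such node. Let $v$ be the smallest positive $v_a$, or $1$ if there is none. At each cut append $n=\lceil\sqrt{\log L}\rceil$ steps, with uniform actions and durations $\sigma=vL'/(2n)$. Update the credits at these steps as follows.

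- If $v_a>0$, subtract $\sigma$. By (6), the credit remains at least $vL'/2$.
- If $v_a\le0$, add $\sigma(y\mathbb 1\{A=a,Z\in\mathcal U\}-v_a)$. These increments are nonnegative and have mean at least $\sigma\Delta_a/|\mathcal A|$ under $\mu$.

The first rule satisfies (1) because gaps are at least $-1$, and the second by (3). By the law of large numbers, all final credits are at least a constant times $L'$ with probability $1-o(1)$.

Now average the plan. Its logarithmic credits are at least $-\log2$ on the exceptional event, so its growth is at least $(1-o(1))\log L$. Its cost has increased by at most $n=o(\log L)$. ∎

### B.4 The lower bound

**Proof of Theorem 4.2.** Let $R(T)=o(T)$ bound the algorithm's regret in adaptive environments. Let $\rho=\liminf\mathrm{Reg}_T/\log T$ on the Bernoulli instance, and assume $\rho<\infty$.

Fix a large integer $L$. Infinitely many powers $t$ of $L$ satisfy
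$$\mathrm{Reg}_{Lt}-\mathrm{Reg}_t\le\rho\log L+1.\tag{7}$$
Otherwise, since stochastic regret is nondecreasing, the lower limit would be at least $\rho+1/\log L$. Choose such a $t\ge L$ with $R(Lt)\le t$.

Histories with binary losses form a tree, and the algorithm assigns a distribution $w_u$ to each history $u$. Cut the tree at depth $Lt$, or after the $t$th exploratory step following time $t$, whichever comes first. Put $V_u(a)=0$ at the leaves. At the other nodes of depth at least $t$, define recursively
$$V_u(a)=\max\Big\{0,\ \max_{\ell\in\mathcal L}\Big[\langle M_{a^\star}-M_a,\ell\rangle+\sum_oP_{w_u,\ell}(o)V_{uo}(a)\Big]\Big\}.$$
These nonnegative values satisfy (1) with all durations equal to $1$.

Let $u_t$ be the history after $t$ rounds. To bound $V_{u_t}(a)$, consider the following adaptive environment. It uses Bernoulli losses with mean $\mu$ for $t$ rounds, and then Bernoulli losses whose mean is the maximizing $\ell$ at the current node. From the first node with $V_u(a)=0$ onward, it uses zero losses.

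By backward induction, the expected loss of $a^\star$ minus that of $a$ over $(t,Lt]$ is $\mathbb E_\mu V_{u_t}(a)$. The first $t$ rounds contribute at least $-t$ to the regret against $a$. After time $t$, the learner deviates from $a^\star$ at most $t$ times before the losses become zero. Therefore
$$\mathbb E_\mu V_{u_t}(a)\le R(Lt)+2t\le3t.$$

By Markov's inequality, $\max_aV_{u_t}(a)\le t\log L$ with probability at least $1-3|\mathcal A|/\log L$. By (7), some history with this property has a subtree of cost at most
$$\frac{\rho\log L+1}{1-3|\mathcal A|/\log L}=(\rho+o(1))\log L.$$
On this subtree, divide the values $V$ and the unit durations by $t\log L$, and raise the root credits to $1$. The result is a plan.

Its total duration is $(L-1)/\log L$ unless $t$ exploratory steps occur. That event has probability $O(\log L)/t=o(1)$. Since $\log((L-1)/\log L)\sim\log L$, Lemma B.4 gives $c^\star\le\rho$. ∎

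### B.5 Gaps and complexities

**Proof of Proposition 4.3.**

*The Graves–Lai bound.* Take a plan with positive growth, and let $N_a$ be the expected number of plays of $a$ in its walk. Suppose $a$ beats $a^\star$ under $\ell\in\mathcal L$. Then (1) gives $\mathbb E_\ell D_{\rm leaf}(a)\le1$. The Donsker–Varadhan inequality and the chain rule for relative entropy yield
$$\mathrm{growth}\le\mathbb E_\mu\log D_{\rm leaf}(a)\le\sum_{z\in\mathcal U}(MN)_z\,\mathrm{kl}(\mu(z),\ell(z)).$$
So $N/\mathrm{growth}$ is feasible for $c_{\rm GL}$, with value $\mathrm{cost}/\mathrm{growth}$.

*The first upper bound.* For each $a\ne a^\star$, choose $\lambda_a>0$ with $\lambda_av_a<1$ and
$$I_a=\mathbb E_{\eta\sim\mathrm{Ber}(h_a)}\log(1+\lambda_a(\eta-v_a))>0.$$
If $v_a>0$, then $I_a\to\mathrm{kl}(h_a,v_a)$ as $\lambda_a\uparrow\Delta_a/(v_a(1-v_a))$. If $v_a\le0$, then $I_a\to\infty$ as $\lambda_a\to\infty$.

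At a node with credits $D$, put $w(a^\star)=0$ and
$$\sigma=\Big(\sum_{a\ne a^\star}\frac1{\lambda_aD(a)}\Big)^{-1},\qquad w(a)=\frac{\sigma}{\lambda_aD(a)}.$$
After outcome $(a,z,y)$, multiply $D(a)$ by $1+\lambda_a(y\mathbb 1\{z\in\mathcal U\}-v_a)$ and leave the other credits unchanged. By (3), condition (1) holds with equality. Stop when the total duration reaches $L$ or the depth reaches $\lceil L\rceil$.

Whether a step is the last is known before it is taken, and the earlier durations sum to less than $L$. By optional stopping, $\mathbb ED(a)\le1+L$ just before the last step. That step multiplies $D(a)$ by at most $1+2\lambda_a$. Wald's identity and Jensen's inequality give
$$I_aN_a=\mathbb E\log D_{\rm leaf}(a)\le\log L+O(1).$$
The expected depth is thus $O(\log L)$, so the duration reaches $L$ with probability $1-o(1)$. Lemma B.4 gives $c^\star\le\sum_a\Delta_a/I_a$. Now take the limits in $\lambda_a$.

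*The second upper bound.* Let $N$ be feasible for $c_{\rm var}$. Increasing $N_{a^\star}$ affects neither feasibility nor cost, so assume $\nu=\sum_aN_a$ is a positive integer. Let
$$\mathcal U_a=\{z\in\mathcal U:M_{z,a}\le2\Delta_a(MN)_z\}.$$
Feasibility gives $\sum_{z\in\mathcal U\setminus\mathcal U_a}M_{z,a}\le\Delta_a/2$.

Put $k=\lceil\log(8|\mathcal A|)\rceil$. Start with credits $\Delta_a$, and use $w=N/\nu$ and $\sigma=1/(8\nu k)$ at every node. At each step add $\sigma\Delta_a(\frac12+\zeta_a)$ to $D(a)$, where
$$\zeta_a=\mathbb 1\{Z\in\mathcal U_a\}\frac{\nu M_{Z,a}(y-\mu(Z))}{\Delta_a(MN)_Z}.$$
Under $\ell\in\mathcal L$, the expected increment divided by $\sigma$ is
$$\Delta_a/2+\sum_{z\in\mathcal U_a}M_{z,a}(\ell(z)-\mu(z))\le\langle M_a-M_{a^\star},\ell\rangle,$$
so (1) holds. Stop after $48\nu k$ steps, or as soon as some $D(a)<3\Delta_a/4$. Since $|\zeta_a|\le2\nu$, we always have $D(a)\ge\Delta_a/2$.

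Under $\mu$, the variable $\zeta_a$ has mean zero and variance at most $\nu/4$, so $\mathbb Ee^{-\zeta_a/(2\nu)}\le e^{1/(16\nu)}$. By Ville's inequality, with probability at least $7/8$ the first $i$ values of $\zeta_a$ sum to at least $-i/8-2\nu k$, for all $i$ and $a$. On this event there is no early stop, and the final credits are at least $3\Delta_a$. Lemma B.3 gives
$$c^\star\le\frac{48k\,\Gamma(N)}{\frac78\log3-\frac18\log2}\le55k\,\Gamma(N).$$

*The third upper bound.* Causal Tsallis-INF is robust. Under stochastic losses, (4) reads $\mathrm{Reg}_T\le K+\beta_T\sqrt{\mathrm{Reg}_T}$, so $\limsup\mathrm{Reg}_T/\log T\le4S$. Apply Theorem 4.2.

*Positivity.* If no $v_a$ is positive, the first upper bound is zero. If $v_a>0$, let $\ell\in\mathcal L$ equal $v_a/2$ on $\mathcal U$. Then $a$ beats $a^\star$ and all the relative entropies are finite. Feasible allocations must put mass bounded away from zero on suboptimal actions, so $c_{\rm GL}>0$. ∎

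### B.6 The bettor under stochastic losses

Run the bettor alone in a stochastic environment, and fix $\rho>c^\star$. Implied constants may depend on $M$, $\mu$, and $\rho$. Let $\mathbb E_j$ denote expectation given the past at the start of Step 3 of block $j$. For that block, write

- $x_j$ for the credit at the start of Step 3, and $x_je^{G_j}$ for the credit at its end;
- $Q_j$ for the increase of the ledger in Steps 1 and 3.

Note that $-\log4\le G_j\le\log s_j$. Put $\varepsilon_j=j^{-1/3}$.

**Lemma B.5 (One block).** *There is a $j_0$ such that, whenever $j\ge j_0$ and $\|\hat\mu_j-\mu\|_\infty\le\varepsilon_j$, the leader is $a^\star$, a run takes place, and*
$$\mathbb E_jG_j\ge1,\qquad\mathbb E_jQ_j\le\rho\,\mathbb E_jG_j.$$

*Proof.* The leader is $a^\star$ once $2\varepsilon_j<\Delta_{\min}$.

*A good plan is available.* By Lemma B.3, there is a plan at $\mu$ whose averaged version has price below $\rho$ and growth above $2$. Let $n$ be its depth. Both sides of (1) are Lipschitz in $\ell$, so at $\hat\mu_j$ this plan violates (1) by at most some $\eta=O(\varepsilon_j)$.

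Add $\eta(n-\mathrm{depth}(u))$ to every credit $D_u(a)$, which restores (1). Divide all credits and durations by $1+\eta n$, and then average. This gives a plan at $\hat\mu_j$ of bounded size. As $\varepsilon_j\to0$, its cost and growth converge to those of the averaged plan at $\mu$. Hence, for large $j$, Step 3 selects a plan of price at most $\rho$.

*The selected plan behaves as predicted.* Write $s=s_j$ and $x=x_j$, and imagine continuing the walk to a leaf even after an abort. The law of this walk is within total variation $s\varepsilon_j$ of its law under $\hat\mu_j$.

The expected ledger increase in the run equals the expected sum of the true gaps of its actions. These gaps are nonnegative, and each is within $2\varepsilon_j$ of its value under $\hat\mu_j$. Thus
$$\mathbb E_jQ_j\le|\mathcal A|+\mathrm{cost}+3s^2\varepsilon_j.$$

The expected length of the run is at most $s^2x$. In each round, the increment of $Y(a)$ has conditional mean of magnitude at most $2\varepsilon_j$ and conditional variance at most $H^2$. Doob's inequality gives
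$$\mathbb E_j\sup|Y(a)|\le2\varepsilon_js^2x+2Hs\sqrt x.$$
As $x\ge j$, Markov's inequality bounds the abort probability by $O(s^2\varepsilon_j)$. Since $|G_j|\le\log(4s)$, it follows that
$$\mathbb E_jG_j\ge\mathrm{growth}-\log2-O(s^2\varepsilon_j\log(4s)).$$
For large $j$ we therefore have $\mathbb E_jG_j\ge\mathrm{growth}-1\ge1$ and $\mathbb E_jQ_j\le\mathrm{cost}+|\mathcal A|+1$. The bound on the price completes the proof. ∎

**Lemma B.6 (Growth of the ledger).** *For every $\rho>c^\star$ there is a random variable $W_\rho\ge0$, with all moments finite, such that $\Lambda\le\rho\log n+W_\rho$ after $n$ rounds of the bettor, simultaneously for all $n\ge1$.*

*Proof.* Call events indexed by $j$ *rare* if their probabilities are $O(j^{-p})$ for every $p$. The following three families are rare.

(i) The events $\|\hat\mu_j-\mu\|_\infty>\varepsilon_j$. Except with exponentially small probability, Step 1 has produced every mediator at least $j/H$ times. Hoeffding's inequality then applies conditionally on the mediators.

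(ii) The events that $\sum_{i\le j}(G_i-\mathbb E_iG_i)$ or $\sum_{i\le j}(Q_i-\mathbb E_iQ_i)$ exceeds $j^{2/3}$ in magnitude. In the run of block $i$, at most $s_i$ rounds have $A\ne b$, and each changes $\Lambda$ by at most $1$. Any other round at node $u$ changes it by at most $2/(\sigma_ux_i)$. The number of rounds at $u$ is dominated by a geometric variable of mean $\sigma_ux_i$.

Hence $G_i$ and $Q_i$ have $L^p$ norms $O(s_i)$ for each $p\ge2$. By the Burkholder and Minkowski inequalities, both martingale sums have $L^p$ norm $O(s_j\sqrt j)$. Markov's inequality gives the claim.

(iii) The events that block $j$ has a run shorter than $x_je^{-\sqrt j}$. A run ends only after a move or after more than $x_j/(8H)$ rounds. A move has probability at most $s_j/x_j$ per round. So the event has probability at most $s_je^{-\sqrt j}$ for large $j$.

Let $J\ge j_0$ be the least index such that none of these events occurs at any $j\ge J$. All moments of $J$ are finite. The rest of the argument is pathwise.

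For $j>J$, put $\Sigma_j=\sum_{i=J+1}^jG_i$. Lemma B.5 and (ii) give
$$\Sigma_j\ge j-J-2j^{2/3},\qquad\sum_{i=J+1}^jQ_i\le\rho\Sigma_j+2(1+\rho)j^{2/3}.\tag{8}$$
The leader no longer changes, and Step 2 can only raise $x$. Hence $x_je^{G_j}\ge e^{\Sigma_j}$.

For a suitable constant $j_1$ and every $j\ge J'=\max\{4J,j_1\}$, we have $\Sigma_j\ge j/2$ and $e^{j/2}\ge8H(j+1)$. So Step 2 is empty after block $J'$. The positive ledger increments in the first $J'$ blocks total $O(J^2)$.

Now suppose round $n$ lies in block $j+1$, where $j\ge J'$. By (iii), $n\ge x_je^{-\sqrt j}$, and thus
$$j/2\le\Sigma_j\le\log n+\sqrt j+\log s_j.$$
In particular, $j=O(1+\log n)$. The current block adds at most $|\mathcal A|+s_{j+1}$ to the ledger, so (8) yields
$$\Lambda\le\rho\log n+O\big((1+\log n)^{2/3}\big)+O(J^2).$$
Apply this with a number in $(c^\star,\rho)$ in place of $\rho$ to absorb the middle term. ∎

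### B.7 Stochastic regret

Let $\mathcal G_t$ be generated by the positions and outcomes of the trials and probes up to time $t$. It determines whether round $t+1$ belongs to the core. When core round $i$ occurs at time $t$, write $e_i(a)=\mathbb E[\bar\ell_t(a)\mid\mathcal G_{t-1}]$.

**Lemma B.7 (Probes).** *Fix $\varepsilon\in(0,1]$. Let $\tau$ be the last core round $i$ in which, for some $a$,*
$$\Big|\tilde\ell_i(a)-\frac1{m_i}\sum_{k\le i}\gamma_ke_k(a)\Big|>\varepsilon,$$
*with $\tau=1$ if there is none. Each moment of $\log\tau$ is bounded by a constant depending only on its order, $\varepsilon$, and $|\mathcal A|$.*

*Proof.* The process $E_i=m_i\tilde\ell_i(a)-\sum_{k\le i}\gamma_ke_k(a)$ is a martingale. Its increments have magnitude at most $|\mathcal A|$ and conditional variance at most $|\mathcal A|\gamma_i$. For $\lambda=\pm\varepsilon/(2|\mathcal A|)$, the process $\exp(\lambda E_i-\lambda^2|\mathcal A|m_i)$ is therefore a supermartingale. Ville's inequality gives
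$$\mathbb P(m_\tau\ge k)\le2|\mathcal A|e^{-\varepsilon^2k/(4|\mathcal A|)}\qquad(k\ge1).$$
Finally, $\log\tau\le4m_\tau^2$. ∎

From now on take $\varepsilon=\Delta_{\min}/40$.

**Proof of Theorem 4.1(b).** In a stochastic environment, the law of an outcome given the past and the action depends only on the action. We may therefore generate the bettor, the base algorithm, the probes, and the individual trials from independent sources of randomness, each in its own time. The schedule only interleaves them.

*The core when $S>0$.* Put $\rho_0=4.5S$, which exceeds $c^\star$ by Proposition 4.3. For $i>\tau$, the vector $\tilde\Delta_i$ has unique zero $a^\star$ and satisfies $\tilde\Delta_i\le1.05\Delta$. Hence $\alpha_i\ge\rho_0\log i$ for $i>\max\{\tau,e^{\rho_0}\}$. By Lemma B.6, every core round satisfies
$$\Lambda-\alpha_i\le\Xi:=W_{\rho_0}+\rho_0(\rho_0+\log\tau).$$

The base algorithm plays only while $g(n)<\Xi$, so it plays at most $\min\{n:g(n)\ge\Xi\}$ rounds. The variable $\Xi$ is independent of its randomness. By compatibility, its expected regret is $O(\mathbb E(1+\Xi)^4)=O(1)$.

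By Lemmas B.2 and B.6, the regret of the core run alone for $n$ rounds is therefore at most $\rho\log n+m_n+O(1)$, for every $\rho>c^\star$. Within the full algorithm, the core plays at most $T$ rounds and the trials add at most $2\log^{2/3}T$. This proves the first claim when $S>0$.

*The core when $S=0$.* Now $c^\star=0$. Over the first $n$ core rounds, the same argument applies with $\Xi=W_1+\log n$. So in both cases the core has regret $O(1+\log^4n)$.

*Bounded regret.* Suppose every $v_a$ is negative. In a trial with $b=a^\star$, the sum in (2) for $a\ne a^\star$ is a random walk with drift $-v_a>0$. Its infimum is finite almost surely. For large $k$, such a trial therefore continues forever with probability at least $1/2$.

Let $\kappa$ be the index of the first endless trial. It has geometric tails and is independent of the core's randomness. The trials contribute at most $\sum_k(k+1)\mathbb P(\kappa\ge k)<\infty$. The core plays $\lceil e^{\kappa^3}\rceil$ rounds and contributes $O(\mathbb E\kappa^{12})<\infty$.

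This also proves the first claim when $S=0$, since then $\mathcal U=\varnothing$ and $v_a=-\Delta_a<0$. ∎

### B.8 Causal self-bounding

**Proof of Theorem 4.1(c).** Let $a^\star$ be the zero of $\Delta$. If $C\ge T\Delta_{\min}/2$, part (a) gives $\mathrm{Reg}_T\le K\sqrt T\le K\sqrt C$, which suffices. So assume $C<T\Delta_{\min}/2$.

Put $\ell^{\rm av}=T^{-1}\sum_{t\le T}\mathbb E\ell_t$, and let $a^\circ$ be optimal for $\ell^{\rm av}$. Applying the constraint to the algorithm that always plays $a$ gives
$$\langle M_a-M_{a^\circ},\ell^{\rm av}\rangle\ge\Delta_a-C/T.$$
Taking $a=a^\circ$ shows that $a^\circ=a^\star$. It follows that the gaps of $\ell^{\rm av}$ are at least $\Delta_a/2$.

*Rounds outside the base algorithm.* For the core rounds up to time $T$, define
$$\xi_i=\max_a\{\Delta_a-e_i(a)+e_i(a^\star)\}\in[0,2],\qquad X=\sum_i\xi_i.$$
Consider the algorithm that makes the same trials and probes as ours and plays the maximizing action in every other round. The environment is oblivious, so the losses, trials, and probes have the same joint law under both algorithms. Apply the constraint to this algorithm, and use the trial and probe bounds of Appendix B.2. Since $1-\gamma_i\ge1/2$, we obtain
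$$\tfrac12\mathbb EX\le C+m_T+2\log^{2/3}T.\tag{9}$$

As $\gamma_i$ decreases, $\sum_i\gamma_i\xi_i\le2m_{\lceil X\rceil}\le\sqrt{\log(X+2)}$. Suppose $i>\tau$ and $m_i\ge20\sqrt{\log(X+2)}/\Delta_{\min}$. Then $\tilde\ell_i(a)-\tilde\ell_i(a^\star)\ge0.9\Delta_a$ for every $a$, and so $\alpha_i\le6S\log T$. For every other $i$,
$$\alpha_i\le\log^2i\le\log^2\tau+K\log^2(X+2)\le\log^2\tau+K(1+\sqrt X).$$

Combine these bounds with (5), (9), Lemmas B.2 and B.7, and Jensen's inequality. The regret against $a^\star$ outside the base rounds is at most
$$F_T=6S\log T+K(1+\sqrt C)+O(\log^{2/3}T).$$
The last implied constant is universal, because $K\log^{1/3}T\le K^2+\log^{2/3}T$.

*Base rounds.* Extend the base rounds to length $T$ using the loss vector $\ell^{\rm av}$. Let $\Gamma_1$ and $\Gamma_2$ be the expected sums of $\Delta_{A_t}$ over the real and the added rounds. The added rounds contribute at least $\Gamma_2/2$ to the regret against $a^\star$. By (4), the real rounds contribute at most
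$$K+\beta_T\sqrt{\Gamma_1+\Gamma_2}-\Gamma_2/2\le K+\beta_T^2/2+\beta_T\sqrt{\Gamma_1}.$$

The constraint, applied to Causal Betting, gives $\Gamma_1\le\mathrm{Reg}_T+C$. Therefore
$$\mathrm{Reg}_T\le F_T+K+\beta_T^2/2+\beta_T\sqrt{\mathrm{Reg}_T+C}.$$
We may assume $\mathrm{Reg}_T\ge0$. Using $\beta_T\sqrt{\mathrm{Reg}_T}\le(\beta_T^2+\mathrm{Reg}_T)/2$, we conclude that
$$\mathrm{Reg}_T\le2F_T+2K+2\beta_T^2+2\beta_T\sqrt C=O\big(B_T+\sqrt{CB_T}+\log^{2/3}T\big).\qquad∎$$
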